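# The Worst-Case Size of Multiple-Split Decision Trees on Several Hierarchical Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ tree-structured attributes and a concept described by $N$ disjoint and exhaustive rules, each a conjunction of categories, we ask how many nonempty leaves a decision tree with multiple-split tests may need. We show that for every fixed $n\ge2$ the answer is $\Theta(N^{n/2})$. The upper bound does not depend on the size or shape of the hierarchies, and it is achieved with one-level tests. The lower bound holds for two-class concepts that binary tests represent with $O(N)$ leaves, on hierarchies that are either binary or of height $O(\log n)$. We also show that height $\Omega(\log n)$ is necessary for the exponent $n/2$, and that the exponent is linear in $n$ even for nominal attributes.

## Motivation

Almuallim, Akiba and Kaneda (1996) identify the multiple-split tests on a tree-structured attribute with the *cuts* of its hierarchy, the sets of categories that cover each value exactly once. They show how to find a cut of maximum gain-ratio. One of their reasons for searching all cuts is the replication problem (Pagallo & Haussler 1990), which they associate with the "one-level" tests of Quinlan (1993).

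A concept such as their "colored polygons", however, involves more than one hierarchy. The counterpart of a cut is then a set of conjunctions, such as *Chromatic* $\wedge$ *Polygon*, that covers each example exactly once. We call such a set a *joint cut*. With three attributes, a joint cut need not be the set of leaves of a decision tree. For example, every nontrivial test divides one of the five rules

$$(*,0,1),\quad(1,*,0),\quad(0,1,*),\quad(0,0,0),\quad(1,1,1).$$

This paper determines how much replication remains unavoidable when every cut of every attribute is available as a test. The closest earlier results are the following.

- For Boolean attributes, the method of Ehrenfeucht and Haussler (1989) gives trees of size quasi-polynomial in $n$ and $N$. Our concern is a fixed number of attributes with many values.
- For ordered attributes and threshold tests, Hershberger, Suri and Tóth (2005) refine any partition into $N$ boxes by a tree with $O(N^{(n+1)/3})$ leaves, for fixed $n\ge3$. This is tight for $n=3$ (Hershberger & Suri 2003).
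- The exponent $n/2$ occurs for *overlapping* boxes, in the partition of Overmars and Yap (1991) and in the bounds of Abo Khamis et al. (2016) for dyadic boxes. The former splits at arbitrary thresholds. The latter upper bound concerns binary hierarchies and hides powers of their height.
- A dyadic tiling of the square can always be divided without dividing a tile (Lagarias, Spencer & Vinson 2002). The case $n=2$ below is essentially this fact.

These results do not settle our question, because a cut cannot divide an attribute wherever we please. To reach a category, it must open a branch for every sibling of that category and of its ancestors.

We prove that the worst case is $\Theta(N^{n/2})$ leaves for each fixed $n\ge2$. If the values in each hierarchy are numbered from left to right, categories become intervals and the bound of Hershberger et al. applies. Thus, for every fixed $n\ge3$, multiple-split tests have a polynomially larger worst case than threshold tests, even on rules written entirely in the categories of the hierarchies.

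The next section defines the problem. We then give the tree construction and its analysis, followed by the lower bound and a study of shallow hierarchies.

## Problem Definition

Each attribute $i\in\{1,\dots,n\}$, $n\ge2$, has a finite rooted tree as its *hierarchy*. We contract unary chains, so every internal node has at least two children. A node, or *category*, is identified with the set of leaves below it. Two categories of one attribute are therefore nested or disjoint. A nominal attribute has a hierarchy of height 1.

A *cut* is a partition of an attribute's values into categories, and a *multiple-split test* has one outcome for each member of a cut. A *one-level test* uses the categories of one depth, together with any shallower leaves. A *binary test* asks whether the value lies in a given category (Almuallim, Akiba & Kaneda 1995).

A *box* is a product $B=B_1\times\dots\times B_n$ of categories. A *joint cut* is a partition $P$ of the instance space into boxes, called its *rules*. It *describes* a concept if the class is constant on each rule. The *size* of a decision tree is its number of leaves, after discarding outcomes that no instance can reach. Our problem is the following:

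> Determine $F(n,N)$, the least number such that every concept described by a joint cut of at most $N$ rules, over any $n$ hierarchies, has a multiple-split decision tree of at most that size.

We write $F_d(n,N)$ when all hierarchies have height at most $d$.

The instances that reach a node of a multiple-split tree form a box $Q=g_1\times\dots\times g_n$, the *cell* of the node. To *split attribute $i$* is to branch on the $k_i$ children of $g_i$. This is a one-level test with its unreachable outcomes discarded. Any multiple-split test can be replaced by a tree of such splits with the same resulting cells. So, under our measure of size, one-level tests and general cuts are equally powerful.

## Free Splits

Fix a joint cut $P$ with $N$ rules. The trees we construct stop exactly when the cell lies within one rule.

At a cell $Q$, a rule $B$ is *live* if it meets $Q$. A live rule is *active on $i$* if $B_i\subsetneq g_i$. Otherwise $B_i\supseteq g_i$, and it is *inactive on $i$*. Attribute $i$ is *relevant* if some live rule is active on it. Splitting $i$ is *free* if every live rule is active on it, so that no rule is divided.

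**Lemma 1:** *Suppose $Q$ is not contained in a rule.*

1. *Every live rule has an active attribute, and any two live rules have one in common.*
2. *If no split is free, every live rule has at least two active attributes.*
3. *If $i$ is relevant, then each child $h$ of $g_i$ satisfies $B_i\subseteq h$ for some live rule $B$.*

**Proof:** A live rule with no active attribute would contain $Q$. Two distinct live rules are disjoint on some attribute $i$. Both meet $g_i$, so neither contains it. This proves (1). If a live rule is active only on $i$, then (1) makes the split of $i$ free, which proves (2).

For (3), take a point of $Q$ in a rule active on $i$, and move its $i$th value into $h$. Let $B$ be the rule containing the new point. If $B_i\supseteq g_i$, then $B$ also contains the old point, whose rule is active on $i$. This is impossible, so $B_i\subseteq h$. □

**Lemma 2:** *Suppose a tree makes a free split whenever one exists. If a leaf cell lies in the rule $B$, then $g_i=B_i$ for at least two attributes $i$.*

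**Proof:** If $B$ is active on $i$ at every split of $i$ on the path, then $g_i\supseteq B_i$ throughout, and equality holds at the leaf. If all splits on the path are free, this applies to every attribute. Otherwise, consider the last split that is not free. There $B$ is active on two attributes, by Lemma 1. It was active on both at all earlier nodes, and all later splits are free. □

## Building a Tree with $O(N^{n/2})$ Leaves

The difficulty lies in choosing a split when none is free. A deep hierarchy may force a long series of splits, each of which removes very few rules, so we cannot afford to lose a constant factor per split.

We give weights to the rules and update them as in prediction with specialists (Freund et al. 1997), where a predictor that abstains keeps its weight. In addition, we let certain rules keep their weight *after they have ceased to be live*. These rules will certify that a good split exists.

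Put $\theta=\sqrt N$. For each attribute $i$, a node stores a number $c_i\ge1$ and a set $D_i$ of *marked* categories, each with a *mass* $\mu(h)\ge1$. A marked category is always disjoint from $g_i$, and its parent contains $g_i$. At the root, $c_i=1$ and $D_i=\emptyset$. The following steps are performed at every node whose cell is not contained in a rule.

**Step I:** Give each rule $B\in P$, live or not, the weight $w(B)=\prod_i u_i(B_i)$, where

$$u_i(a)=\begin{cases}1&\text{if } a\supseteq g_i,\\ c_i&\text{if } a\subsetneq g_i,\\ \mu(h)&\text{if } a\subseteq h\in D_i,\\ 0&\text{otherwise.}\end{cases}$$

**Step II:** If a free split exists, choose it. Otherwise, for each relevant $i$, let $B^{(i)}$ be a live rule inactive on $i$ whose $i$th category $a_i$ is largest. For $a\supseteq g_i$, write

$$\lambda_i(a)=\sum_{h\in D_i,\ h\subseteq a}\mu(h).$$

Choose the relevant attribute with the smallest *load* $\Lambda_i=\lambda_i(a_i)+k_ic_i$.

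**Step III:** Split the chosen attribute $i$. For each child $h$ of $g_i$, let $W_h$ be the total weight of the rules with $B_i\subseteq h$. By Lemma 1, $W_h>0$. Let $W=\sum_hW_h$. Call $h$ *light* if $c_iW/W_h>\theta$, and *heavy* otherwise. Let $W^+$ be the sum of $W_h$ over the heavy children.

**Step IV:** Pass the stored data to each child $h$, with these changes:

1. If $h$ is light, multiply $c_i$ by $W/W_h$.
2. If $h$ is heavy, mark each light sibling with mass $c_i$, and then multiply $c_i$ by $W^+/W_h$.

The new $c_i$ exceeds $\theta$ at a light child, and is at most $\theta$ at a heavy child.

**Lemma 3:** *At every node, $\sum_{B\in P}w(B)\le N$.*

**Proof:** At the root every weight is 1. A split of $i$ affects only the rules with $B_i\subsetneq g_i$, whose total weight is $W$. At a light child $h$, the rules under $h$ have new total weight at most $W$, and those under its siblings have weight 0. At a heavy child $h$, the rules under $h$ have new total weight at most $W^+$. Those under light siblings keep their total $W-W^+$, and those under heavy siblings have weight 0. □

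The next lemma is the main step. Its proof uses the branches that the path has already left behind.

**Lemma 4:** *If no split is free, the smallest load $\Lambda$ is at most $\theta$.*

**Proof:** Let $I$ be the set of relevant attributes. For $i\in I$, let $G_i$ consist of the marked categories inside $a_i$, with their masses, and the children of $g_i$, each with mass $c_i$. These categories are pairwise disjoint and have total mass $\Lambda_i$. Each is a proper subset of $a_i$, and each has a parent containing $g_i$.

Choose a random instance $x$ as follows. Independently for each $i\in I$, pick $h_i\in G_i$ with probability proportional to its mass, and let $x_i$ be a fixed value in $h_i$. For $i\notin I$, let $x_i$ be a fixed value in $g_i$.

Consider a rule $B$ that contains $x$ with positive probability, and put

$$J=\{i\in I: B_i\not\supseteq g_i\}.$$

Whenever $x\in B$ and $i\in J$, we have $B_i\subseteq h_i$, since a category properly containing $h_i$ contains $g_i$. For $j\notin J$, the category $B_j$ meets $g_j$.

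We claim that $|J|\ge2$. If $J$ were empty, $B$ would be live with no active attribute, contrary to Lemma 1. If $J=\{i\}$, then $B$ meets $B^{(i)}$ on every attribute:

- On $i$, we have $B_i\subseteq h_i\subsetneq a_i=B^{(i)}_i$.
- On $j\in I\setminus\{i\}$, the category $B_j$ contains $g_j$, which meets $B^{(i)}_j$.
- On $j\notin I$, the category $B^{(i)}_j$ contains $g_j$, which meets $B_j$.

The first item also shows that $B\ne B^{(i)}$. This contradicts the disjointness of the rules and proves the claim.

For $i\in J$, the category $B_i$ lies in a unique member of $G_i$, whose mass is $u_i(B_i)$. For $j\notin J$, we have $u_j(B_j)\ge1$. Since $\Lambda\ge1$,

$$\Pr[x\in B]\le\prod_{i\in J}\frac{u_i(B_i)}{\Lambda_i}\le\frac{w(B)}{\Lambda^2}.$$

The rules cover the instance space, so summing and applying Lemma 3 gives $1\le N/\Lambda^2$. □

**Theorem 1:** *For any $n\ge2$ hierarchies and any joint cut of $N$ rules, Steps I–IV divide each rule among at most $\binom n2(2\sqrt N)^{n-2}$ leaves. Hence*

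$$F(n,N)\le\binom n2\,2^{n-2}\,N^{n/2}.$$

**Proof:** Fix a rule $B$ and a pair $R$ of attributes. Call a node *tracked* if $B$ is live there and $g_i\supseteq B_i$ for both $i\in R$. The ancestors of a tracked node are tracked. By Lemma 2, it suffices to show that at most $(2\theta)^{n-2}$ leaves are tracked.

Suppose $i$ is split while $B$ is live and inactive on $i$. The split is not free, and $B_i\subseteq a_i$. Lemma 4 therefore gives

$$\lambda_i(B_i)+k_ic_i\le\theta.\tag{1}$$

When $B$ first becomes inactive on $i$, we have $g_i=B_i$, so $\lambda_i(B_i)=0$. Each later split of $i$ adds at most $k_ic_i$ to this quantity. By (1), it never exceeds $\theta$.

At a tracked node, define $\Phi=\prod_{i\notin R}\phi_i$, where

$$\phi_i=\begin{cases}2\theta&\text{if $B$ is active on $i$,}\\ (2\theta-\lambda_i(B_i))/c_i&\text{if $B$ is inactive on $i$ and } c_i\le\theta,\\ 1&\text{if $B$ is inactive on $i$ and } c_i>\theta.\end{cases}$$

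Then $1\le\phi_i\le2\theta$. We show that the sum of $\Phi$ over the tracked children of a tracked node is at most its value at that node. A split of $i$ changes no factor other than $\phi_i$, and there are three cases.

- If $B$ is active on $i$, it is live in only one child, and $\phi_i$ cannot increase.
- If $B$ is inactive on $i$ and $i\in R$, no child is tracked.
- If $B$ is inactive on $i$ and $i\notin R$, let $\ell$ be the number of light children. By (1), $c_i\le\theta$ and $\phi_i\ge\ell$. Each light child has factor 1, and a heavy child $h$ has factor
$$\frac{2\theta-\lambda_i(B_i)-\ell c_i}{c_iW^+/W_h}=(\phi_i-\ell)\frac{W_h}{W^+}.$$
These factors sum to at most $\phi_i$.

Since $\Phi\le(2\theta)^{n-2}$ at the root and $\Phi\ge1$ at every tracked leaf, the bound follows. □

## A Matching Lower Bound

We now build a concept from the three rules $(*,0,1)$, $(1,*,0)$ and $(0,1,*)$. Such interlocking rods are familiar from binary space partitions (Paterson & Yao 1992). We combine many copies in a conjunction, and describe each negative instance by the first copy that fails. This is a standard way of keeping partitions small (Göös, Pitassi & Watson 2015; Kothari 2015, Lemma 6).

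The hierarchies allow the copies to share attributes. Each copy forces the tree to waste a wide split on one of its three attributes, and the other two can be used again one level lower.

**The hierarchies.** Let $\Gamma=\{1,\dots,M,\alpha,\beta\}$, in this order, and put $m=M+2$. We call $1,\dots,M$ the *numbers*. The values of each attribute are the words of a fixed length over $\Gamma$. The *wide* hierarchy is the prefix tree. The *binary* hierarchy replaces each $m$-way branching by a chain that separates the letters one at a time, in order. Every category of the wide hierarchy is a category of the binary one.

**The concepts.** The attributes, initially listed as $1,\dots,n$, play a tournament of $T$ stages. In a stage, the list is divided from the left into triples, with at most two attributes left over. The triples play *matches*, from left to right. A match reads the next unread letter of each of its three attributes, and succeeds if these letters fit one of the disjoint patterns

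$$(*,\alpha,\beta),\qquad(\beta,*,\alpha),\qquad(\alpha,\beta,*).$$

The attribute in the position of $*$ is then eliminated, and is deleted from the list at the end of the stage. If a match fails, the instance is negative.

The list lengths satisfy $n_0=n$ and $n_{t+1}=n_t-\lfloor n_t/3\rfloor$. Hence $0\le n_{t+1}-2\le\frac23(n_t-2)$, and the number of matches is

$$r=n-n_T\ge\bigl(1-(2/3)^T\bigr)(n-2).\tag{2}$$

The concept $f_T$, on words of length $T$, is positive when all matches succeed. If $n_T=2$, we also define $f_T^+$, on words of length $T+1$. It is positive when all matches succeed and the next letters of the two finalists have an even sum of positions in $\Gamma$.

**Lemma 5:** *On either hierarchy, both concepts are described by joint cuts of at most $4\cdot3^rm^2$ rules, and have binary-test trees of size at most $27^rm^2$.*

**Proof:** Each of the $3^s$ ways for the first $s$ matches to succeed defines a box, since it prescribes a prefix over $\{\alpha,\beta\}$ for each attribute. For an eliminated attribute, the prefix stops just before its $*$.

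Within such a box, partition the failures of the next match as follows. Use one rule $(y,z,*)$ for each pair of numbers $y,z$, and one rule for each remaining failing triple of letters. This takes at most $M^2+(m^2-M^2)m\le5m^2$ rules. After $r$ successes, at most $m^2$ rules finish the description. The total is at most $5m^2(3^r-1)/2+3^rm^2\le4\cdot3^rm^2$.

Binary tests settle a match with 27 outcomes, by finding whether each of the three letters is $\alpha$, $\beta$ or neither. They read the two final letters with $m^2$ outcomes. □

**Lemma 6:** *On either hierarchy, every multiple-split tree for $f_T$ has size at least $M^r$, and every multiple-split tree for $f_T^+$ has size at least $M^n/2$.*

**Proof:** It suffices to consider trees of single splits on the binary hierarchy. Each node then asks whether the first undetermined letter of some attribute is the earliest letter still possible.

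Give each match three *seats*, one for each letter it reads. For $f_T^+$, add two final seats. Every successful match eliminates exactly one attribute. Therefore the next seat of a surviving attribute depends only on its present seat and on the outcome of its own match.

Choose $(j_1,\dots,j_r)\in\{1,\dots,M\}^r$. For $f_T^+$, also choose two letters with even sum for the final seats. These choices define a walk down the tree, in which all matches are initially *undecided*:

1. The first $j_s-1$ questions about seats of match $s$, counting its three seats together, are answered no.
2. The $j_s$th is answered yes. This *decides* the match: the seat in question is eliminated, and the other two seats receive the Greek letters of the corresponding pattern.
3. Questions about seats that have received letters are answered truthfully. Questions about letters that the tournament does not read are answered yes.

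Since $j_s\le M$, the questions in (1) and (2) concern only numbers, so the Greek letters agree with the earlier answers. In an undecided match, $M$, $\alpha$ and $\beta$ remain possible in every seat, so none of its letters is determined.

The walk is well defined. When the tree asks about a letter, all earlier letters of that attribute are determined, so the matches that read them are decided. This tells us which seat, if any, the letter occupies.

Consider the leaf reached. Fill each undecided match with a pattern, using $M$ for $*$. Each attribute now has a route through the seats. Reading its letters along this route, and completing the unread letters consistently with the answers, gives a positive instance $x$ in the leaf cell.

Suppose some match is undecided. Change its three letters in $x$ to $M$. The new instance is still in the cell, since these values are allowed and no later letter of the three attributes has been examined. But it is negative, a contradiction. So every match is decided. For $f_T^+$, both final letters are determined as well, since an undetermined letter can still take either parity.

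The leaf determines the sequence of questions and answers, and the choices can be recovered by replaying this sequence. The first yes in match $s$ reveals both $j_s$ and the outcome of the match, and the final letters can be read off. Hence different choices reach different leaves. There are $M^r$ choices for $f_T$, and at least $M^{n-2}m^2/2$ for $f_T^+$. □

**Theorem 2:** *Fix $n\ge3$ and let $N\to\infty$.*

1. *$F(n,N)=\Theta(N^{n/2})$. The lower bound is attained by two-class concepts that have binary-test trees of size $O(N)$. The hierarchies can be taken either to be binary or to have height at most $2+\log_{3/2}n$.*
2. *For each fixed $d\ge1$, $F_d(n,N)=\Omega\bigl(N^{(1-(2/3)^d)(n-2)/2}\bigr)$.*

**Proof:** Take $m=\lfloor\sqrt{N/(4\cdot3^r)}\rfloor$. For (1), let $T=\lfloor\log_{3/2}(n-2)\rfloor+1$. Then $(2/3)^T(n-2)<1$, so $n_T=2$. Apply Lemmas 5 and 6 to $f_T^+$, and use Theorem 1 for the upper bound. For (2), apply the same lemmas and inequality (2) to $f_d$ on the wide hierarchy. □

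For $n=2$, Theorem 1 gives $F(2,N)\le N$. A nonconstant concept that depends on one nominal attribute with $N$ values shows that equality holds.

## Hierarchies of Bounded Height

In Theorem 2, the exponent approaches its maximum geometrically as the height grows. We now show that a geometric deficit is unavoidable.

**Theorem 3:** *Fix $n\ge2$ and $d\ge1$, and put $\varepsilon=4^{-d}/3$. Then*

$$F_d(n,N)=O\bigl(N^{4/3+(1-\varepsilon)(n-2)/2}\bigr).$$

*In particular, the exponent is less than $n/2$ whenever $n-2>2\cdot4^d$.*

**Proof:** We use simpler weights and a different choice of splits.

*Weights.* Keep numbers $c_i$, initially 1. Give each live rule the weight $w(B)=\prod_{i:\,B_i\subseteq g_i}c_i$, and every other rule the weight 0. When a relevant attribute $i$ is split, define $W_h$ and $W$ as in Step III. At child $h$, divide $c_i$ by

$$p_h=\frac{W_h}{2W}+\frac1{2k_i}.$$

Since $W_h/p_h\le2W$, a split at most doubles the total weight. A path has at most $nd$ splits, so the total weight never exceeds $K=2^{nd}N$. The $p_h$ sum to 1, and hence so do the values $1/\prod_ic_i$ at the leaves. It therefore suffices to bound $\prod_ic_i$ at each leaf.

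Write $\gamma_i=\log_Kc_i$, $\pi_i=\log_K(k_ic_i)$ and $\eta=\log_K2$. After a split of $i$, the new $\gamma_i$ is at most the old $\pi_i+\eta$.

*Choice of split.* Pick a point of the cell whose value on each relevant attribute lies in an independent, uniformly chosen child. A live rule $B$ with active set $A$ contains it with probability at most

$$\prod_{i\in A}\frac1{k_i}\le\frac{w(B)}{\prod_{i\in A}k_ic_i}.$$

The probabilities sum to 1, so some live rule $B^0$ has $\sum_{i\in A}\pi_i\le1$.

Let $t_i$ be the depth of $g_i$, and put $\psi(t)=\varepsilon4^t$, so that $\psi(d)=1/3$. Use the first of the following cases that applies.

(a) Make a free split.

(b) Split a relevant attribute with $\pi_i\le1/3$.

(c) Now $B^0$ has exactly two active attributes: at least two by Lemma 1, and at most two because (b) fails. Name them $i,j$ so that $\pi_i+\psi(t_i)\le\pi_j+\psi(t_j)$. Split $i$, and call $(j,t_j)$ its *partner*.

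In case (c), every live rule is active on $i$ or $j$, by Lemma 1. Also, $\pi_i+\pi_j\le1$ gives

$$\pi_i\le\tfrac12\bigl(1-\psi(t_i)+\psi(t_j)\bigr).\tag{3}$$

*Accounting.* Fix a leaf, lying in the rule $B^*$, and let $e_i$ be the depth of $B^*_i$. From now on, $\gamma_i$ denotes the value at this leaf. Let $E=\{i:g_i=B_i^*\}$ at the leaf. Then $|E|\ge2$ by Lemma 2, and $\sum_{i\in E}\gamma_i\le1$ since $w(B^*)\le K$.

For $i\notin E$, the rule $B^*$ was inactive on $i$ at the last split of $i$, so that split was of type (b) or (c). Call $i$ *costly* if it was of type (c) and $\gamma_i>1/3$. Every other $i\notin E$ has $\gamma_i\le1/3+\eta$.

At the last split of a costly $i$, with partner $(j,t)$, the rule $B^*$ was inactive on $i$ and therefore active on $j$. Thus $t_i\ge e_i$ and $t<e_j$, and (3) gives

$$\gamma_i\le\eta+\tfrac12\bigl(1-\psi(e_i)\bigr)+\tfrac12\psi(t).\tag{4}$$

A given $(j,t)$ is the partner in the last split of at most three costly attributes. Suppose there were four. At the fourth of these splits no split is free, so some live rule $B$ is inactive on $j$. It was also live and inactive on $j$ at the first three, since $g_j$ was the same. It was therefore active on each of the three attributes split then. These are never split again, so each contributes a factor greater than $K^{1/3}$ to $w(B)$. This contradicts $w(B)\le K$.

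Transfer the last term of (4) from $i$ to $j$. Each attribute $j$ receives at most

$$\frac32\sum_{0\le t<e_j}\varepsilon4^t=\frac{\psi(e_j)-\varepsilon}{2}\le\frac16-\frac\varepsilon2.$$

After the transfer, every attribute outside $E$, costly or not, accounts for at most $\eta+(1-\varepsilon)/2$. The attributes in $E$ together account for at most $1+|E|/6$. Since $|E|\ge2$ and $(1-\varepsilon)/2>1/6$,

$$\sum_i\gamma_i\le n\eta+\frac43+\frac{(1-\varepsilon)(n-2)}2.$$

The tree therefore has at most $2^nK^{4/3+(1-\varepsilon)(n-2)/2}$ leaves. □

By Theorems 2 and 3, the least height at which the exponent $n/2$ is attained is $\Theta(\log n)$.

## Conclusion and Extensions

For a fixed number $n\ge2$ of tree-structured attributes, a concept with $N$ disjoint and exhaustive rules needs $\Theta(N^{n/2})$ multiple-split leaves in the worst case. The lower bound concerns representation, so no criterion for choosing among cuts can avoid it. Almuallim et al. (1996) suggest offering binary tests alongside multiple-split tests. Theorem 2 shows that doing so can reduce the size of the best tree from order $N^{n/2}$ to order $N$.

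Several questions remain. We have not determined the exact exponent at a fixed height. For nominal attributes, our bounds place it between $(n-2)/6$ and $4/3+11(n-2)/24$. The proof of Lemma 4 uses disjointness, and it would be interesting to know the exponent when rules of the same class may overlap. Finally, our construction is given the rules. We make no claim about the size of the trees that gain-ratio selection grows from examples.

## References

Abo Khamis, M.; Ngo, H. Q.; Ré, C.; and Rudra, A. 2016. Joins via Geometric Resolutions: Worst Case and Beyond. *ACM Transactions on Database Systems*, 41(4).

Almuallim, H.; Akiba, Y.; and Kaneda, S. 1995. On Handling Tree-Structured Attributes in Decision Tree Learning. In Proceedings of the 12th International Conference on Machine Learning, p. 12–20.

Almuallim, H.; Akiba, Y.; and Kaneda, S. 1996. An Efficient Algorithm for Finding Optimal Gain-Ratio Multiple-Split Tests on Hierarchical Attributes in Decision Tree Learning. In Proceedings of the 13th National Conference on Artificial Intelligence.

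Ehrenfeucht, A.; and Haussler, D. 1989. Learning Decision Trees from Random Examples. *Information and Computation*, 82(3):231–246.

Freund, Y.; Schapire, R. E.; Singer, Y.; and Warmuth, M. K. 1997. Using and Combining Predictors That Specialize. In Proceedings of the 29th ACM Symposium on Theory of Computing.

Göös, M.; Pitassi, T.; and Watson, T. 2015. Deterministic Communication vs. Partition Number. In Proceedings of the 56th IEEE Symposium on Foundations of Computer Science.

Hershberger, J.; and Suri, S. 2003. Binary Space Partitions for 3D Subdivisions. In Proceedings of the 14th ACM-SIAM Symposium on Discrete Algorithms.

Hershberger, J.; Suri, S.; and Tóth, C. D. 2005. Binary Space Partitions of Orthogonal Subdivisions. *SIAM Journal on Computing*, 34(6):1380–1397.

Kothari, R. 2015. Nearly Optimal Separations Between Communication (or Query) Complexity and Partitions. arXiv:1512.01210.

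Lagarias, J. C.; Spencer, J. H.; and Vinson, J. P. 2002. Counting Dyadic Equipartitions of the Unit Square. *Discrete Mathematics*, 257:481–499.

Overmars, M. H.; and Yap, C.-K. 1991. New Upper Bounds in Klee's Measure Problem. *SIAM Journal on Computing*, 20(6):1034–1045.

Pagallo, G.; and Haussler, D. 1990. Boolean Feature Discovery in Empirical Learning. *Machine Learning*, 5(1):71–100.

Paterson, M. S.; and Yao, F. F. 1992. Optimal Binary Space Partitions for Orthogonal Objects. *Journal of Algorithms*, 13(1):99–113.

Quinlan, J. R. 1993. *C4.5: Programs for Machine Learning*. San Mateo, CA: Morgan Kaufmann.
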